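\documentclass{article}
\usepackage{geometry,amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\bar{\mathbb{E}}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Sub}{\operatorname{Sub}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\coin}{V^{\mathrm{coin}}}
\newcommand{\eps}{\varepsilon}

\title{Dyadic Reinforcement Learning under High Noise:\\ The Minimax Cost of Delayed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning algorithms for mobile health often neglect delayed effects on the grounds that noise is high. We determine what can be learned when high noise is the only assumption. Each of $K$ dyads receives $n$ binary interventions, and one intervention moves an unobserved state by at most a fraction $\eps$ of the noise. We assume no Markov property, mixing, realizability or homogeneity across dyads. Put $\nu=\eps^2/2$ and let $J$ be Poisson with mean $\Lambda=n\nu$. For $n$ at least polylogarithmic in $K$, the minimax suboptimality of a policy learned in competition with $N$ candidates is, up to logarithmic factors,
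\[
\Big(\E\big[\ind\{J\ge1\}\min\{1,\ \nu^{-J}(\log N)/K\}\big]\Big)^{1/2}.
\]
Randomizing by fair coins attains this rate. Regret has a sharp threshold: as $\eps\to0$ and $\Lambda\to\infty$, the minimax regret per dyad falls from one to zero at $K=\nu^{-(1+o(1))\Lambda}$. This replaces the $2^n$ episodes needed in general. Finally, a contextual bandit algorithm that credits every action with the dyad's total reward has nearly minimax regret in all trials with fewer than $\nu^{-2}\log N$ dyads.
\end{abstract}

\section{Introduction}
A mobile health trial delivers many small interventions to each participant. In the setting of \citet{li2023}, the participant is a \emph{dyad}, formed by a patient and a care partner. It receives one high-level action in each of $W$ time blocks and one low-level action in each of the $H$ periods of a block, for a total of $n=W(H+1)$ decisions. Their dyadic RL algorithm treats the blocks as separate, identical Markov decision processes, and their regret bound assumes that this is correct.

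They do not expect it to be correct. Their argument is that transitions are too noisy for effects spanning several blocks to be learned, so that a biased algorithm of low variance should do better. They support this by simulation, in a test bed with hidden variables, correlated residuals and heterogeneous dyads. Noise plays no part in their theorem. This leaves three questions:
\begin{enumerate}
\item Does high noise, with no other structure, make long-horizon learning tractable?
\item Which delayed effects can be learned from a trial of a given size?
\item When is a bandit algorithm enough?
\end{enumerate}

We answer them under one assumption: the immediate effect of an action is at most $\eps$ in units of the noise. Its later consequences are unrestricted. Write $\nu=\eps^2/2$ and $\Lambda=n\nu$, and let $m=K/\log N$ be the number of dyads divided by the logarithm of the number of candidate policies.
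\begin{enumerate}
\item We find the minimax error of the learned policy up to logarithmic factors (Theorem~\ref{thm:rate}). In the worst case, interactions among $j$ actions can be learned once $m$ exceeds $\nu^{-j}$, however far apart the actions are. Their share of the squared error is the Poisson probability $e^{-\Lambda}\Lambda^j/j!$. Adaptive experimentation does not improve on coin flips.
\item We show that a contextual bandit algorithm has nearly minimax regret for $m<\nu^{-2}=4/\eps^4$, provided that its reward is the dyad's total reward (Theorem~\ref{thm:regret}).
\item We locate the threshold for sublinear regret, with the exact constant in the exponent. It is $\log K\sim n\eps^2\log(1/\eps)$, in place of $n\log2$ (Theorem~\ref{thm:threshold}).
\end{enumerate}

Section~\ref{sec:setup} gives the model and the algorithms, and Section~\ref{sec:bounds} states the bounds. Section~\ref{sec:blocks} relates them to the test bed and to the block structure. Proofs are in the appendices.

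\subsection{Related work}
\paragraph{Agnostic Reinforcement Learning}
Importance sampling finds a good policy among $N$ candidates from about $2^n\log N$ episodes \citep{kearns1999}. An exponential cost is unavoidable in general. Later work asks when it can be removed by structure in the policy class \citep{jia2023} or by stronger access to the environment \citep{krishnamurthy2025}. We restrict only the strength of an action.

\paragraph{Small Treatment Effects}
Expanding a policy's value around a reference policy is a known device \citep{kakade2002,tang2020}. The closest work to ours concerns the comparison of two treatments. \citet{farias2022} show that their Differences-in-Q's estimator has bias of second order in the effect size, and they give a higher-order expansion. \citet{johari2025} allow hidden states and nonstationarity. Without mixing, they bound the bias of the first-order estimator by $O(n^2\delta^2)$, where $\delta$ is the effect in total variation. Neither paper gives minimax rates. \citet{hu2023} obtain minimax rates for policy evaluation from mixing and overlap. We study the learning of policies, do not require mixing, and prove lower bounds against all adaptive algorithms.

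\paragraph{Bandits or Full RL}
\citet{zanette2018} and \citet{zhang2022} design algorithms that benefit when an MDP is in fact a bandit. Our environments are not bandits: the entire effect of every action may be delayed.

\paragraph{Borrowed Techniques}
Our algorithms use exponential weights as in EXP4 \citep{auer2002}. Low-order importance weights appear in the study of network interference \citep{cortez2023}. Damping a series by Poisson probabilities is due, in another problem, to \citet{orlitsky2016}. Complex-analytic bounds on the bias have been used for population recovery \citep{polyanskiy2017,de2020}. Our hard instances are ridge bandits, whose long burn-in was studied by \citet{huang2021} and \citet{rajaraman2023}. In our case the link function must be the Gaussian smoothing of a bounded function, which we handle with the transform of \citet{bargmann1961}.

\section{Dyadic RL with Weak Actions}\label{sec:setup}
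\subsection{Notation and setup}
Number a dyad's decisions, of both levels, by $t=1,\dots,n$, and code the actions as $a_t\in\{-1,1\}$. An \emph{environment} consists of a latent process in standard Borel spaces,
\[
u_0\sim P_0,\qquad u_t\sim P_t(\,\cdot\mid u_{0:t-1},a_t),
\]
together with observations and a reward. The observation $x_t$ is a function of $u_{0:t-1}$ and is seen before decision $t$. The total reward $R\in[0,1]$ is a function of $u_{0:n}$ and is seen at the end. Daily rewards may be included in the observations.

A policy $\pi$ selects $\pi_t=\pi_t(x_{1:t})\in\{-1,1\}$. We are given a class $\Pi$ of at most $N\ge2$ policies. Dyad $k=1,\dots,K$ has its own unknown environment, fixed in advance, in which $\pi$ has expected reward $V_k(\pi)$. An algorithm chooses actions using everything it has seen, and finally recommends a policy $\hat\pi$, not necessarily in $\Pi$. Its regret per dyad and its suboptimality are
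\[
\Reg=\max_{\pi\in\Pi}\frac1K\sum_k\big(V_k(\pi)-\E R_k\big),\qquad
\Sub=\max_{\pi\in\Pi}\frac1K\sum_k\big(V_k(\pi)-\E V_k(\hat\pi)\big).
\]

\subsection{An assumption on the environment}
Let $\bar P_t$ be the average of the two kernels $P_t(\cdot\mid u_{0:t-1},\pm1)$. The kernel for action $a$ has density $1+a\xi_t$ with respect to $\bar P_t$, where $\xi_t=\xi_t(u_{0:t})\in[-1,1]$ has mean zero under $\bar P_t$.

\begin{assumption}[Weak Actions]\label{ass}
For some $\eps\in(0,1/3]$, every dyad, every $t$ and every $u_{0:t-1}$,
\[
\int\xi_t^2\,d\bar P_t\le\eps^2,\qquad\int|\xi_t|^3\,d\bar P_t\le2\eps^3 .
\]
\end{assumption}

The main example is an additive effect in Gaussian noise. Suppose that $a_t$ acts only through a variable $\eps'a_t+Z_t$, with $Z_t$ standard normal and $0\le\eps'\le\eps$. Then $\xi_t=\tanh(\eps'y)$, where $y$ is the value of that variable. Hence $\int\xi_t^2\,d\bar P_t=\E\tanh(\eps'Z_t+\eps'^2)\le\eps^2$ and $\int\xi_t^4\,d\bar P_t\le\eps^4(3+6\eps^2+\eps^4)\le4\eps^4$. The Cauchy--Schwarz inequality gives the third-moment bound.

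The assumption says nothing about how long an effect lasts. The dynamics may store it, amplify it or combine it with other effects. The algorithm need not know the latent process. Throughout,
\[
\nu=\eps^2/2,\qquad\Lambda=n\nu,\qquad p_j=e^{-\Lambda}\Lambda^j/j!,\qquad m=K/\log N,\qquad\lambda=\min\{1,2\sqrt\Lambda\}.
\]

\subsection{Algorithms}
Suppose that a dyad's actions are fair coin flips, and record their agreement with $\pi$ by $b^\pi_t=a_t\pi_t$. The usual importance weight is $\prod_t(1+b_t^\pi)=\sum_le_l(b^\pi)$, where $e_l$ is the elementary symmetric polynomial of degree $l$. Its second moment is $2^n$. We keep the terms of order at most $d$ and damp them:
\begin{equation}\label{eq:weight}
\psi_d(b)=\sum_{l=1}^dc_le_l(b),\qquad c_l=\P\Big(\Poi(\Lambda/2)\le\frac{d-l}2\Big),\qquad D_d=\sum_{l=1}^dc_l^2\binom nl .
\end{equation}
Thus $D_d$ is the second moment of $\psi_d$ at uniform signs. Algorithm~\ref{alg:damped} scores policies with this weight. With $\gamma=1$ it is a micro-randomized trial, and all dyads can be enrolled at once.

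\begin{algorithm}[h]
\caption{Damped Importance Weighting}\label{alg:damped}
\begin{algorithmic}
\Require Order $d$, exploration rate $\gamma\in(0,1]$; $\eta=\sqrt{\gamma/(mD_d)}$ (any $\eta>0$ if $d=0$).
\For{dyad $k=1,\dots,K$}
\State With probability $\gamma$: use coin flips, and set $X_k(\pi)=\eta R_k\psi_d(b^\pi)/\gamma$, clipped to $[-1,1]$.
\State Otherwise: follow a policy drawn from $q_k(\pi)\propto\exp(\sum_{i<k}X_i(\pi))$, and set $X_k\equiv0$.
\EndFor
\State Recommend $\hat\pi\in\arg\max_{\pi\in\Pi}\sum_kX_k(\pi)$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:bandit} treats every decision as one round of a contextual bandit problem whose loss is $1-R_k$. It does not use $\eps$.

\begin{algorithm}[h]
\caption{Bandit with Total Reward}\label{alg:bandit}
\begin{algorithmic}
\Require $\eta=(nm)^{-1/2}$; $q_1$ uniform on $\Pi$.
\For{dyad $k=1,\dots,K$}
\State At each $t$, compute $\bar a_t=\sum_\pi q_k(\pi)\pi_t(x_{1:t})$ and draw $a_t\in\{-1,1\}$ with mean $\bar a_t$.
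\State Set $\rho_t^\pi=(1+a_t\pi_t)/(1+a_t\bar a_t)$ and $Y_k(\pi)=(1-R_k)\sum_t(\rho_t^\pi-1)$.
\State Set $q_{k+1}(\pi)\propto q_k(\pi)\exp(-\eta Y_k(\pi))$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Minimax Bounds}\label{sec:bounds}
Assumption~\ref{ass} is in force throughout, and $C$ denotes a large absolute constant. Define
\[
\Phi(m)=\Big(\sum_{j\ge1}p_j\min\{1,\ \nu^{-j}/m\}\Big)^{1/2}.
\]

\begin{theorem}[Minimax Rate]\label{thm:rate}
Let $m\ge1$, let $d$ be the integer with $\nu^{-d}\le m<\nu^{-d-1}$, and suppose that $n\ge C(d+2)^3$.
\begin{enumerate}
\item[(a)] For every $\Pi$ and all environments, Algorithm~\ref{alg:damped} with order $d$ and $\gamma=1$ has
\[
\Sub\le C(d+2)^{5/4}\,\Phi(m).
\]
\item[(b)] If $N\ge n^2K$, there is a class $\Pi$ of at most $N$ policies on which every algorithm has
\[
\Sub\ge\frac{\Phi(m)}{C\sqrt{(d+2)\log(n^2K)}}
\]
for some environment shared by all dyads. The same lower bound holds for $\Reg$.
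\end{enumerate}
\end{theorem}

Since $d\le\log m$, the two bounds agree up to logarithmic factors. Some condition on $N$ is needed in (b), because the members of a very small class can be tried one at a time. The hard environments are simple: the latent state is a Gaussian random walk whose drift is set by the actions.

For $\Lambda\le1$ the rate passes through the following regimes, up to constants:
\[
\Phi(m)\asymp
\begin{cases}
\sqrt\Lambda,&1\le m<\nu^{-1},\\
\sqrt{n/m}+\Lambda,&\nu^{-1}\le m<\nu^{-2},\\
n/\sqrt m+\Lambda^{3/2},&\nu^{-2}\le m<\nu^{-3}.
\end{cases}
\]
In the first regime nothing can be learned in the worst case. In the second, the main effects of actions are learned, at all lags. In the third, pairwise interactions are learned. So an optimal trade of bias for variance is obtained by limiting the \emph{order} of the interactions, with no limit on their time span.

\begin{theorem}[Regret Bound]\label{thm:regret}
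The following hold for every $\Pi$ and all environments.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:bandit} has $\Reg\le2\sqrt{n/m}+20\Lambda$. If $1\le m<\nu^{-2}$, it has $\Reg\le C\Phi(m)$.
\item[(b)] Under the conditions of Theorem~\ref{thm:rate}, Algorithm~\ref{alg:damped} with order $d$ and suitable $\gamma$ has
\[
\Reg\le C(d+2)^{5/4}\Phi(m)^{2/3}\lambda^{1/3}.
\]
If also $m\ge\nu^{-d}p_d\,p_{d+1}^{-3/2}$, a suitable $\gamma$ gives $\Reg\le C(d+2)^{5/4}\Phi(m)$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:rate}(b), the bandit algorithm is nearly minimax for all $m<4/\eps^4$. For $\eps=0.1$ this limit is $40{,}000$, far above the size of a mobile health trial. Beyond it, part (b) matches the lower bound except in a window above each $\nu^{-d}$. The multiplicative width of that window depends only on $\Lambda$ and $d$. For fixed $\Lambda$, the minimax regret is therefore a staircase on the logarithmic scale.

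\begin{corollary}\label{cor}
Fix $\Lambda>0$ and a non-integer $\vartheta>0$ such that $d=\lfloor\vartheta\rfloor\ge\Lambda-1$. Let $\eps^2=2\Lambda/n$, $K=\lfloor n^\vartheta\rfloor$ and $N=n^2K$. For all large $n$, the minimax value of $\Reg$ on the hardest class $\Pi$ lies between $\sqrt{p_{d+1}}/C$ and $C(d+2)^{5/4}\sqrt{p_{d+1}}$.
\end{corollary}

When $\Lambda$ is large, the Poisson weights concentrate and the staircase becomes a single step.

\begin{theorem}[Sharp Threshold]\label{thm:threshold}
Fix $\delta\in(0,1)$, and let $\eps\to0$ and $\Lambda\to\infty$.
\begin{enumerate}
\item[(a)] If $K\ge\nu^{-(1+\delta)\Lambda}\log N$, then Algorithm~\ref{alg:damped} with suitable $d$ and $\gamma$ has $\limsup\Reg\le0$ and $\limsup\Sub\le0$, uniformly over $\Pi$ and the environments.
\item[(b)] If $K\le\nu^{-(1-\delta)\Lambda}$ and $\Pi$ consists of the $2^n$ fixed schedules of actions, then the worst-case values of $\Reg$ and $\Sub$ tend to $1$ for every algorithm.
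\end{enumerate}
\end{theorem}

The class in (b) has $\log N=n\log2=\nu^{-o(\Lambda)}$, so both parts describe the same threshold. The damping in \eqref{eq:weight} is what gives the exact constant. With plain truncation, our bias bound would require $d>2e\Lambda$ instead of $d>\Lambda$.

\section{The Test Bed and the Time Blocks}\label{sec:blocks}
\subsection{Additive effects and burden}
The test bed of \citet{li2023} adds $\tau^{\rm high}a^{\rm high}+\tau^{\rm low}a^{\rm low}$, with actions coded $0$ or $1$, to a daily outcome fitted from data without interventions. Suppose first that there is no burden and that the residuals are Gaussian with covariance at least $\sigma^2I$. They may be autocorrelated. Write them as the sum of three independent Gaussian processes, two of which are white with variance $\sigma^2/2$. Put the third in $u_0$. Draw a week of the first together with the weekly action's effect, and each day of the second together with the daily action's effect. Assumption~\ref{ass} then holds with
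\[
\eps=\max\{|\tau^{\rm low}|,\sqrt H\,|\tau^{\rm high}|\}/(\sqrt2\,\sigma),
\]
provided this is at most $1/3$. The rest of the dynamics is arbitrary.

Burden is different, because it is a noiseless function of the week's earlier actions. The upper bounds extend to this case if a whole block is treated as one step. Appendix~\ref{app:blocks} gives the statement.

\subsection{Learning within dyads}
The bounds above use each dyad once. If carryover fades, every block can be used. Suppose that $R$ is the average of observed block rewards in $[0,1]$, each determined by the latent path up to the end of its block. Let $V_{k,w}(\pi)$ be the expected reward of block $w$. Say that \emph{carryover fades within $\ell$ blocks up to $\zeta$} if the following holds for all $k$, $w>\ell$ and $\pi\in\Pi$. From any latent path ending with block $w-\ell$, following $\pi$ gives an expected reward in block $w$ within $\zeta$ of $V_{k,w}(\pi)$.

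\begin{proposition}\label{prop:fade}
Suppose that carryover fades within $\ell$ blocks up to $\zeta$. Then the bound of Theorem~\ref{thm:rate}(a), increased by $2\zeta$, is attainable from coin flips with $n$ replaced by $\ell(H+1)$ and $m$ by $KW/(\ell\log N)$, in both the bound and its conditions.
\end{proposition}

The sample size thus grows with $KW$, as in the bound of \citet{li2023}. Here the blocks need not be alike, and neither need the dyads.

\section*{Discussion}
The results confirm that high noise justifies simple algorithms, and they identify which simplification is safe. Several points remain open.
\begin{enumerate}
\item For $d\ge2$, inside the windows of Theorem~\ref{thm:regret}(b), we have not determined the minimax regret. Up to logarithmic factors it lies between $\Phi$ and $\Phi^{2/3}\lambda^{1/3}$. The rate for $\Sub$ has no such gap.
\item Both algorithms enumerate $\Pi$, and Algorithm~\ref{alg:damped} needs a bound on $\eps$. The constants are not optimized, and we report no simulations.
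\item The lower bounds use a hidden state. A correctly specified model of an observed state can allow faster learning. We do not analyze the dyadic RL algorithm itself.
\item The third-moment condition serves only to sharpen the bounds. Without it, \eqref{eq:second} replaces \eqref{eq:growth} and the proof of Lemma~\ref{lem:bias} gives bias at most $2^{-d}e^{6\Lambda}$, so an order of $O(\Lambda+\log(1/\delta))$ still gives bias $\delta$. We do not know the exact threshold in that case.
\end{enumerate}

\appendix
\section{Proofs of the Upper Bounds}
Fix an environment. Let $\Eb$ be expectation under $P_0\bar P_1\cdots\bar P_n$, the law of the latent path under coin flips, and put $\coin=\Eb R$. Let $y_t$ be complex functions of $u_{0:t-1}$ with $|y_t|\le y$. Integrating out $u_n,\dots,u_1$ in turn gives
\begin{equation}\label{eq:second}
\Eb\prod_t(1+y_t\xi_t)=1,\qquad\Eb\prod_t|1+y_t\xi_t|^2\le e^{2\Lambda y^2}.
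\end{equation}
A strategy that draws $a_t$ with mean $y_t\in[-1,1]$ has value $\Eb[R\prod_t(1+y_t\xi_t)]$. Since $|R-\frac12|\le\frac12$, this differs from $\coin$ by at most
\begin{equation}\label{eq:lambda}
\min\Big\{1,\tfrac12\sqrt{e^{2\Lambda}-1}\Big\}\le\lambda .
\end{equation}

\subsection{Bias and variance of the weight}
Under coin flips, let $U(\pi)=\E[R\,\psi_d(b^\pi)]$. Each $\pi_t$ is determined before $a_t$ is drawn, so the $b_t^\pi$ are independent uniform signs. Hence $\E\psi_d(b^\pi)^2=D_d$.

\begin{lemma}\label{lem:bias}
For every policy $\pi$, with $c_0$ defined as in \eqref{eq:weight},
\[
|V(\pi)-c_0\coin-U(\pi)|\le B_d:=\inf_{r>1}\frac{r^{-d}}{r-1}\exp\Big(\frac\Lambda2(r^2-1)+2n\eps^3r^3\Big).
\]
\end{lemma}
\begin{proof}
Consider the polynomial $g(z)=\E[R\prod_t(1+zb^\pi_t)]$. Given the latent path, we can sum over each action separately, using $\frac12\sum_a(1+za\pi_t)(1+a\xi_t)=1+z\pi_t\xi_t$. This gives
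\[
g(z)=\Eb\Big[R\prod_t(1+z\pi_t\xi_t)\Big],\qquad g(0)=\coin,\qquad g(1)=V(\pi).
\]
For every complex $v=x+iy$ we have
\[
|1+v|\le1+x+y^2/2+|v|^3 .
\]
For $x\ge-\frac12$ this follows from $|1+v|\le1+x+y^2/(2(1+x))$ and $1/(1+x)\le1+2|x|$. For $x<-\frac12$ it follows from $|1+v|\le(1+|1+v|^2)/2$ and $x^2/2\le|x|^3$. Apply it with $v=z\pi_t\xi_t$ and integrate out one step at a time. By Assumption~\ref{ass},
\begin{equation}\label{eq:growth}
|g(z)|\le\exp\big(\Lambda(\operatorname{Im}z)^2+2n\eps^3|z|^3\big).
\end{equation}
The growth is mainly in the imaginary direction, and a Gaussian factor evens it out. The entire function $G(z)=e^{\Lambda z^2/2}g(z)=\sum_jG_jz^j$ satisfies $|G(z)|\le\exp(\Lambda|z|^2/2+2n\eps^3|z|^3)$. We have $V(\pi)=e^{-\Lambda/2}\sum_jG_j$. Multiplying the two series gives
\[
e^{-\Lambda/2}\sum_{j\le d}G_j=\sum_{l=0}^dc_l\,\E[R\,e_l(b^\pi)]=c_0\coin+U(\pi).
\]
Bound each $G_j$ with $j>d$ by Cauchy's estimate on the circle $|z|=r$, and sum.
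\end{proof}

\begin{lemma}\label{lem:size}
If $\Lambda\le d+1$ and $n\ge(d+2)^3$, then $B_d\le2e^7(d+2)^{5/4}\sqrt{p_{d+1}}$ and $D_d\le2p_d\nu^{-d}\ind\{d\ge1\}$.
\end{lemma}
\begin{proof}
Take $r^2=(d+2)/\Lambda$. Then $1-1/r\ge1/(2(d+2))$ and $2n\eps^3r^3=2^{5/2}(d+2)^{3/2}/\sqrt n\le6$. Therefore
\[
B_d\le2e^6(d+2)\big(e^{-\Lambda}\Lambda^{d+1}e^{d+2}(d+2)^{-(d+1)}\big)^{1/2}.
\]
Stirling's bound $j!\le e\sqrt j\,(j/e)^j$ with $j=d+1$ gives the first claim.

For integers $q\ge0$ and $x\ge0$ we have $\sum_{i\le q}x^i/i!\le(1+x)^q$. Hence $c_l^2\le e^{-\Lambda}(1+\Lambda/2)^{d-l}$. Also $\binom nl\le(n^d/d!)(d/n)^{d-l}$ and $(1+\Lambda/2)d/n\le\frac12$. Summing over $l$ gives $D_d\le2e^{-\Lambda}n^d/d!=2p_d\nu^{-d}$. Finally, $D_0=0$.
\end{proof}

\subsection{Analysis of Algorithm~\ref{alg:damped}}
\begin{lemma}\label{lem:alg}
For all $d$ and $\gamma$, both $\Sub$ and $\Reg-\gamma\lambda$ are at most $\frac52\sqrt{D_d/(\gamma m)}+2B_d$.
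\end{lemma}
\begin{proof}
Let $d\ge1$ and $v=D_d/\gamma$. The vectors $X_k$ are independent. Before clipping, $X_k(\pi)$ has mean $\eta U_k(\pi)$ and second moment at most $\eta^2v$. Clipping changes a number $y$ by at most $y^2/4$. Using $e^x\le1+x+x^2$ for $x\le1$, we obtain
\begin{equation}\label{eq:moments}
|\E X_k(\pi)-\eta U_k(\pi)|\le\tfrac14\eta^2v,\qquad\E X_k(\pi)^2\le\eta^2v,\qquad\E e^{X_k(\pi)-\eta U_k(\pi)}\le e^{5\eta^2v/4}.
\end{equation}
Let $\pi^*$ maximize $\sum_kV_k$ over $\Pi$. The last bound gives $\E\max_\pi\sum_k(X_k(\pi)-\eta U_k(\pi))\le\log N+\frac54\eta^2vK$. Together with the first bound and the definition of $\hat\pi$, this yields
\begin{equation}\label{eq:erm}
\eta\,\E\sum_k\big(U_k(\pi^*)-U_k(\hat\pi)\big)\le\log N+\tfrac32\eta^2vK .
\end{equation}
For regret, compare the upper and lower bounds on $\log\sum_\pi\exp(\sum_kX_k(\pi))$ in the usual way:
\begin{equation}\label{eq:hedge}
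\sum_k\big(X_k(\pi^*)-\langle q_k,X_k\rangle\big)\le\log N+\sum_k\langle q_k,X_k^2\rangle .
\end{equation}
By \eqref{eq:moments}, inequality \eqref{eq:erm} therefore also holds with $\langle q_k,U_k\rangle$ in place of $U_k(\hat\pi)$. Dividing its right side by $\eta K$ gives $\frac52\sqrt{v/m}$.

By Lemma~\ref{lem:bias}, replacing $U_k$ by $V_k$ in these differences costs at most $2B_d$ per dyad. By \eqref{eq:lambda}, a dyad assigned to coin flips has regret at most $\lambda$. If $d=0$, then $U_k\equiv0$ and these last two steps suffice.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:rate}(a) and \ref{thm:regret}(b)]
If $\Lambda>d+1$, then $\Phi^2\ge\P(\Poi(\Lambda)\ge d+1)\ge\frac12$ and $\lambda=1$, so the claims are trivial. Otherwise we use
\[
\Phi^2\ge\ind\{d\ge1\}\,p_d\nu^{-d}/m+p_{d+1}.
\]
By Lemma~\ref{lem:size}, $D_d/m\le2\Phi^2$ and $B_d\le2e^7(d+2)^{5/4}\Phi$. Note also that $\Phi^2\le1-e^{-\Lambda}\le\lambda^2$. The three claims follow from Lemma~\ref{lem:alg} with $\gamma=1$, $\gamma=(\Phi/\lambda)^{2/3}$ and $\gamma=\sqrt{p_{d+1}}$, respectively.
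\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
Take $r^2=1+\delta/2$ and $d=\lceil r^2\Lambda\rceil$. Since $2n\eps^3=4\eps\Lambda$,
\[
\log B_d\le\frac\Lambda2\big(r^2-1-r^2\log r^2+8\eps r^3\big)-\log(r-1)\longrightarrow-\infty .
\]
Also $D_d\le\sum_{l\le d}\binom nl\le(en/d)^d\le(e/\nu)^d=\nu^{-(1+\delta/2+o(1))\Lambda}$, so $D_d/m\to0$. Apply Lemma~\ref{lem:alg} with $\gamma=(D_d/m)^{1/3}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}(a)}
The first bound is trivial unless $m\ge n$ and $\Lambda\le1/16$, so assume both. Condition on the dyads before $k$, and fix $\pi\in\Pi$. Since $q_k$ has full support, the action $\pi_t$ has positive probability, say $s_t^\pi$. The variables $\rho_t^\pi-1$ are martingale differences with conditional variance $1/s^\pi_t-1$. As $\sum_\pi q_k(\pi)/s_t^\pi\le2$, we get $\E\langle q_k,Y_k^2\rangle\le n$. Moreover, $\langle q_k,Y_k\rangle=0$ and $-\eta Y_k\le\eta n\le1$. So \eqref{eq:hedge} applies to $-\eta Y_k$, and
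\begin{equation}\label{eq:exp4}
-\sum_k\E Y_k(\pi)\le\frac{\log N}\eta+\eta nK=2K\sqrt{n/m}.
\end{equation}

Again conditionally on earlier dyads, let $g(z)=\E[R_k\prod_t(1+z(\rho_t^\pi-1))]$. Summing over the actions as in Lemma~\ref{lem:bias},
\[
g(z)=\Eb\Big[R_k\prod_t\big(1+(\bar a_t+z(\pi_t-\bar a_t))\xi_t\big)\Big].
\]
Thus $g(0)=\E R_k$, $g(1)=V_k(\pi)$ and $g'(0)=-\E Y_k(\pi)$. By \eqref{eq:second}, $|g(z)-\frac12|\le\frac12\exp(\Lambda(1+2|z|)^2)$. Cauchy's estimate on the circle of radius $r=1/(2\sqrt\Lambda)\ge2$ gives
\[
|g(1)-g(0)-g'(0)|\le e^{25/16}r^{-2}\le20\Lambda .
\]
With \eqref{eq:exp4}, this proves the first bound.

Now let $1\le m<\nu^{-2}$. If $\Lambda>1$, then $\Phi^2\ge\P(\Poi(1)\ge2)$, and the claim is trivial. If $\Lambda\le1$ and $m<\nu^{-1}$, then $\Phi^2=1-e^{-\Lambda}\ge\Lambda/2$, while $\Reg\le2\lambda$ by \eqref{eq:lambda}. In the remaining case $\Phi^2\ge e^{-1}(n/m+\Lambda^2/2)$, and the first bound applies. \qed

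\section{Proofs of the Lower Bounds}
\subsection{A hidden schedule}
Products of sign vectors are taken coordinatewise, and $Z,Z_1,Z_2,\dots$ are independent standard normals. For $b\in\{-1,1\}^n$ put $S(b)=\eps\sum_tb_t/\sqrt n$. Let $f:\mathbb R\to\mathbb R$ be measurable, and suppose that $\beta$ and all values of $\beta+f$ lie in $[\kappa,1-\kappa]$, where $\kappa>0$. Put $\varphi(b)=\E f(S(b)+Z)$, and let $b^*$ attain $\Delta=\max_b\varphi(b)$.

\begin{lemma}\label{lem:needle}
Let $\Theta$ be a finite list of sign vectors such that $|\Theta|^{-1}\sum_{\theta\in\Theta}\varphi(a\theta b^*)^2\le\sigma^2$ for every $a\in\{-1,1\}^n$. For each integer $M\ge1$ there is a class of at most $|\Theta|^M$ policies with the following property. For every algorithm and every $\tau\in(0,\Delta)$, the worst-case values of $\Reg$ and $\Sub$, over environments shared by all dyads, are both at least
\[
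(\Delta-\tau)\Big(1-\frac{\sigma^2}{\tau^2}-\sqrt{\frac{K\sigma^2}{M\kappa}}\Big).
\]
\end{lemma}
\begin{proof}
Each dyad has a baseline covariate $i$, uniform on $\{1,\dots,M\}$. Nothing else is observed before the reward. The class $\Pi$ consists of all assignments of a schedule in $\Theta$ to each $i$. Draw $\theta^1,\dots,\theta^M$ independently and uniformly from $\Theta$. A dyad with covariate $i$ has the latent state
\[
s_0=0,\qquad s_t=s_{t-1}+\eps\,\theta^i_tb^*_ta_t+Z_t,
\]
and its reward is Bernoulli with mean $\beta+f(s_n/\sqrt n)$. This environment satisfies Assumption~\ref{ass}. The schedule $a$ has mean reward $\beta+\varphi(a\theta^ib^*)$, so $a=\theta^i$ is optimal.

Let $A_k(i)$ be the schedule that the algorithm would give to dyad $k$ if its covariate were $i$. Let $A_{K+1}(i)$ be the recommended schedule. Fix $i$, and let $\P^0$ be the modified experiment in which dyads with covariate $i$ have Bernoulli($\beta$) rewards. Under $\P^0$, the vector $\theta^i$ is independent of $A_k(i)$. Hence $\E^0\varphi(A_k(i)\theta^ib^*)^2\le\sigma^2$.

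We use $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ for Bernoulli laws. By the chain rule, the divergence $\mathrm{KL}(\P^0\|\P)$ between the joint laws of the parameters, the algorithm's randomness and the data is at most $2K\sigma^2/(M\kappa)$. Markov's and Pinsker's inequalities now give
\[
\P\big(\varphi(A_k(i)\theta^ib^*)>\tau\big)\le\frac{\sigma^2}{\tau^2}+\sqrt{\frac{K\sigma^2}{M\kappa}},\qquad k\le K+1 .
\]
The loss $\Delta-\varphi(A_k(i)\theta^ib^*)$ is always nonnegative, and off this event it is at least $\Delta-\tau$. Averaging over $i$ and $k$ bounds the average of each criterion over $\theta^1,\dots,\theta^M$, and hence its maximum.
\end{proof}

We build $f$ from Hermite functions. Define $\mathcal H_j$ by $\sum_j\mathcal H_j(y)s^j/j!=e^{2ys-s^2}$, and put $h_j(y)=(2^jj!)^{-1/2}\mathcal H_j(y)e^{-y^2/2}$. Then $|h_j(y)|\le1$ for all $j$ and all real $y$ \citep{indritz1961}. Integrating the generating function gives
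\begin{equation}\label{eq:bargmann}
\E h_j(u+Z)=\frac{e^{-u^2/4}}{\sqrt2}\,\frac{u^j}{\sqrt{2^jj!}} .
\end{equation}
The square of the right side is $\frac12\P(\Poi(u^2/2)=j)$. Since $S(1,\dots,1)^2/2=\Lambda$, this is the source of the Poisson weights.

\subsection{Proofs of Theorem~\ref{thm:rate}(b) and Corollary~\ref{cor}}
Write $L=\log(n^2K)$.

\begin{lemma}\label{lem:order}
Let $j\ge1$, $\Lambda\le j+1$, $n\ge1000j^2$ and $N\ge n^2K$. On some class of at most $N$ policies, the worst-case values of $\Reg$ and $\Sub$ are, for every algorithm, at least
\[
\frac1{32e\sqrt2}\Big(p_j\min\Big\{1,\frac{\nu^{-j}}{2mL}\Big\}\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
\emph{The reward function.} Define scaled Krawtchouk polynomials by $Q_0=1$, $Q_1(u)=u$ and
\[
Q_{i+1}(u)=uQ_i(u)-i\eps^2\Big(1-\frac{i-1}n\Big)Q_{i-1}(u).
\]
On sign vectors, $e_1e_i=(i+1)e_{i+1}+(n-i+1)e_{i-1}$. It follows that $Q_i(S(b))=i!\,(\eps/\sqrt n)^ie_i(b)$.

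For a polynomial, put $\|\sum_l\alpha_lu^l\|_*=\sum_l|\alpha_l|\sqrt{2^ll!}$, and let $T_i=\|Q_i\|_*/\sqrt{2^ii!}$. Then $T_0=T_1=1$ and $\|uQ_i\|_*\le\sqrt{2(i+1)}\,\|Q_i\|_*$. The recursion gives $T_{i+1}\le T_i+\nu T_{i-1}$. Thus $T_j\le(1+\nu)^j\le e$, because $j\nu=j\Lambda/n\le1$.

Let $c=1/(4e\sqrt2)$ and $\alpha^2=\min\{1,\nu^{-j}/(2mL)\}$. By \eqref{eq:bargmann}, some linear combination $f$ of $h_0,\dots,h_j$ has $|f|\le\frac14$ and
\[
\varphi(b)=c\alpha\,e^{-S(b)^2/4}\,Q_j(S(b))/\sqrt{2^jj!}.
\]
For uniform $b$ we have $\E e_j(b)^2=\binom nj$, so $\E\varphi(b)^2\le c^2\alpha^2\nu^j$. Also
\[
\varphi(1,\dots,1)=c\alpha\sqrt{p_j}\prod_{i<j}(1-i/n)\ge c\alpha\sqrt{p_j}/2 .
\]
Replacing $f$ by $-f$ if necessary, we have $\Delta=\max_b|\varphi(b)|\in[c\alpha\sqrt{p_j}/2,\frac14]$. Take $\beta=\frac12$ and $\kappa=\frac14$.

\emph{The policy class.} Draw a list $\Theta$ of $N_0=n^2K$ independent uniform sign vectors. For fixed $a$, the variables $\varphi(a\theta b^*)^2/\Delta^2$, $\theta\in\Theta$, are independent, lie in $[0,1]$ and have a common mean $\bar x$. Each has exponential moment at most $e^{2\bar x}$. So their sum exceeds $2N_0\bar x+n$ with probability at most $e^{-n}$. By a union bound over the $2^n$ values of $a$, some $\Theta$ satisfies the hypothesis of Lemma~\ref{lem:needle} with
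\[
\sigma^2=2c^2\alpha^2\nu^j+\Delta^2/(nK).
\]
Take $M=\lfloor\log N/L\rfloor\ge1$. Then $N_0^M\le N$ and $K/M\le2mL$.

\emph{The bound.} Take $\tau=\Delta/2$. We have $\nu^j/p_j=e^\Lambda j!/n^j\le e(ej/n)^j\le e^2j/n$. Therefore
\[
\frac{\sigma^2}{\tau^2}\le\frac{32e^2j+4}n\le\frac14,\qquad\frac{K\sigma^2}{M\kappa}\le8c^2+\frac1{4n}\le\frac1{16}.
\]
Lemma~\ref{lem:needle} gives the lower bound $\Delta/4\ge c\alpha\sqrt{p_j}/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
Suppose that $\Lambda\le d+1$. Comparison with geometric series gives
\[
\sum_{1\le j\le d}p_j\nu^{-j}=e^{-\Lambda}\sum_{1\le j\le d}\frac{n^j}{j!}\le2p_d\nu^{-d}\ind\{d\ge1\},\qquad\sum_{j>d}p_j\le(d+2)p_{d+1}.
\]
Hence some $j\ge1$ in $\{d,d+1\}$ has $p_j\min\{1,\nu^{-j}/m\}\ge\Phi^2/(d+4)$. Apply Lemma~\ref{lem:order} with this $j$.

If $\Lambda>d+1$, decrease $\eps$ until $\Lambda=d+1$. The resulting environments still satisfy the original assumption, and $\nu^{-d-1}>m$ still holds. Apply Lemma~\ref{lem:order} with $j=d+1$, for which now $p_j\ge1/(e\sqrt j)$, and use $\Phi\le1$.
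\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Here $m=n^{\vartheta-o(1)}$ and $\nu=\Lambda/n$, so $\nu^{-d-1}/(2mL)\to\infty$. Lemma~\ref{lem:order} with $j=d+1$ gives the lower bound. Also $D_d/m\to0$. Lemmas~\ref{lem:size} and \ref{lem:alg}, with $\gamma\to0$ slowly enough, give the upper bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}(b)}
Fix a large $T$ and a small $\kappa>0$. Put $\mu=\sqrt{2\Lambda}$ and $d=\lfloor(1-\delta/2)\Lambda\rfloor$. For $v\ge0$, the generating function with $s=v/2$ gives
\[
e^{-(y-v)^2/2}=\sum_j\P(\Poi(v^2/2)=j)^{1/2}\,h_j(y).
\]
Integrate over $|v-\mu|\le T$ and divide by $\sqrt{2\pi}$. We obtain
\[
f_0(y):=\P(|y+Z-\mu|\le T)=\sum_j\omega_jh_j(y),
\]
where $\omega_j\ge0$, $\sum_j\omega_j<\infty$, and $\sum_j\omega_j^2\le T^2$ by Minkowski's inequality. On the range of integration, $v^2/2=(1+o(1))\Lambda$. The Poisson lower tail at $d$ is then exponentially small in $\Lambda$, so
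\[
\sum_{j\le d}\omega_j\le T\sqrt{(d+1)\max_{|v-\mu|\le T}\P(\Poi(v^2/2)\le d)}\longrightarrow0 .
\]
Take $\beta=2\kappa$ and $f=(1-4\kappa)\sum_{j>d}\omega_jh_j$. Then $f=(1-4\kappa)f_0+o(1)$ uniformly. So $\beta+f$ eventually lies in $[\kappa,1-\kappa]$, and
\[
\Delta\ge\varphi(1,\dots,1)=(1-4\kappa)\,\P(|\sqrt2Z|\le T)+o(1).
\]
By \eqref{eq:bargmann} and the Cauchy--Schwarz inequality,
\[
\varphi(b)^2\le T^2\,\P\big(\Poi(S(b)^2/2)>d\big)\le T^2\,\frac{(S(b)^2/2)^{d+1}}{(d+1)!}.
\]
For uniform $b$ we have $\E S(b)^{2j}\le(2j-1)!!\,\eps^{2j}\le2^jj!\,\eps^{2j}$. Hence $\E\varphi(b)^2\le T^2(2\nu)^{d+1}=:\sigma^2$.

Apply Lemma~\ref{lem:needle} with $\Theta=\{-1,1\}^n$, $M=1$ and $\tau=\kappa$. Its policy class is the class of fixed schedules. Since $K\sigma^2\le T^2(2\nu^{\delta/2})^\Lambda\to0$, the lower limit of each worst-case value is at least $(1-4\kappa)\P(|\sqrt2Z|\le T)-\kappa$. Let $T\to\infty$ and $\kappa\to0$. \qed

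\section{Time Blocks}\label{app:blocks}
\paragraph{Proof of Proposition~\ref{prop:fade}.}
Put $n'=\ell(H+1)$ and $m'=KW/(\ell\log N)$, and compute $d$, $\psi_d$, $B_d$ and $D_d$ from these values. For each pair $(k,w)$, consider the window of $\ell$ blocks ending with block $w$. If $w<\ell$, pad it in front with fresh coin flips that have no effect. Conditionally on everything before the window, it is an environment with $n'$ decisions that satisfies Assumption~\ref{ass}. We take its reward to be the reward of block $w$.

Form the score $X_{k,w}(\pi)$ as in Algorithm~\ref{alg:damped}, with $\gamma=1$ and $\eta=(m'D_d)^{-1/2}$, and recommend the maximizer of the total score. Let $U_{k,w}(\pi)$ be the conditional version of $U(\pi)$. By Lemma~\ref{lem:bias}, it is within $B_d+\zeta$ of $V_{k,w}(\pi)$, up to a term that does not depend on $\pi$.

The bounds \eqref{eq:moments} hold conditionally. Windows in the same residue class of $w$ modulo $\ell$ are disjoint, so we can iterate the exponential bound within each class. Adding the $\ell$ classes gives \eqref{eq:erm} with right side $\ell\log N+\frac32\eta^2D_dKW$. Therefore $\Sub\le\frac52\sqrt{D_d/m'}+2B_d+2\zeta$, and this also holds when $d=0$. Conclude as in the proof of Theorem~\ref{thm:rate}(a). \qed

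\paragraph{Interactions within a block.}
Suppose that transitions may depend directly on all earlier actions of the current block, as they do under burden. Given the earlier latent path, let $P_w^\pi$ and $\bar P_w$ be the laws of the latent path in block $w$ under $\pi$ and under coin flips. Assume that $\xi_w^\pi=dP_w^\pi/d\bar P_w-1$ satisfies the moment bounds of Assumption~\ref{ass} for all $\pi\in\Pi$. Put $n=W$ and
\[
b_w^\pi=2^{H+1}\,\ind\{\text{all actions in block $w$ agree with $\pi$}\}-1 .
\]
Under coin flips these variables are independent, with mean zero and variance $2^{H+1}-1$. Weighting block $w$ by $1+zb_w^\pi$ turns its law into $(1+z\xi_w^\pi)\bar P_w$. The proofs of Lemmas~\ref{lem:bias} and \ref{lem:alg} use nothing else about the actions. Both lemmas therefore remain true, with $D_d=\sum_{l=1}^dc_l^2\binom Wl(2^{H+1}-1)^l$.

\end{document}
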